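\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Err}{\operatorname{Err}}
\numberwithin{equation}{section}

\title{The Optimal Error Exponent of Stochastic Gradient Descent\\ on Power-law Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast one-pass stochastic gradient descent (SGD) can learn to separate two Gaussian classes whose Bayes error vanishes in high dimension. The covariance eigenvalues and the squared coordinates of the mean follow power laws with exponents $\alpha$ and $\beta$, where $\kappa=(\beta+1)/\alpha<1$. We optimize over all learning rate schedules and all smooth decreasing losses, which may be nonconvex and may change adaptively during training. With $Td$ samples in dimension $d\to\infty$, the smallest attainable classification error is $T^{-1/\kappa^2}$, up to powers of $\log T$. A logistic loss with a scheduled margin attains this rate. For the ordinary logistic loss we find the exact best exponent over all schedules, which is strictly smaller. It is approached by learning rates that grow like $t^p$, with $p$ just below an explicit value $p_*$. Above $p_*$ the dynamics collapse, and the error decays more slowly than with a constant learning rate. The polynomial barrier comes from the monotonicity of the loss: on the same data, the square loss has stretched-exponentially small error.
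\end{abstract}

\section{Introduction}
On data that are separable with a margin, the usual $1/t$ rate of logistic regression is an artifact of the step size. Growing or adaptive step sizes give rates faster than any power \cite{kale}. Anisotropic Gaussian mixtures can be separable in a weaker way. When the class mean has enough weight on directions of small variance, the Bayes error tends to zero, although there is no margin.

Collins-Woodfin and Seroussi \cite{CS} derived the high-dimensional dynamics of one-pass SGD on such mixtures. They identified an \emph{extreme power-law} phase, in which the logistic risk decays polynomially at a constant learning rate, as it does when the covariance has a null space.

In this work we ask whether that polynomial decay is also an artifact. How small can the error be made if the learning rate, and even the loss function, can be redesigned at every step? With a null space, it can be made smaller than any power. With a power-law spectrum, no decreasing loss can achieve this, and we compute the best power.

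\paragraph{Main contributions}
\begin{itemize}
\item We show that the optimal error exponent over all schedules and all decreasing losses is $(\alpha/(\beta+1))^2$, and we construct a rule that attains it (Theorem \ref{thm:main}). Both bounds come from explicit estimates for a general spectrum.
\item For the logistic loss, we find the optimal exponents of the error and of the risk over all schedules (Propositions \ref{prop:limit} and \ref{prop:warm}). Their formulas change at $\kappa=\log_2(4/3)$, a second transition inside the extreme phase.
\item We find the critical growth exponent of the learning rate. Beyond it, SGD noise becomes self-sustaining and the error exponent jumps down to $1$ (Proposition \ref{prop:collapse}).
\end{itemize}
The main difficulty is the lower bound. It concerns a control problem in which both the state (a function on the spectrum) and the control (a loss at each time) are infinite-dimensional. We solve it with a dual certificate, built from the resolvent of the covariance at one point. The certificate is positive because of a spectral bound on a rank-one perturbation of the covariance.

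\subsection*{Related work}
\paragraph{Dynamics of SGD on Gaussian mixtures.}
The model and the limiting equations are those of \cite{CS}, which builds on \cite{hitting}; see \cite{BGJ} for isotropic mixtures. In the extreme phase, \cite[Proposition 4]{CS} bounds the logistic risk between two unspecified powers of $t$. That result is for a constant learning rate, and it assumes a bound on the ratio that we call $A$. Scaling laws caused by a power law across classes appear in \cite{tsiolis}.

\paragraph{Optimal schedules and learning rules.}
The idea of optimizing the function that weights each example goes back to Kinouchi and Caticha \cite{KC}, who maximized the instantaneous gain. Rattray and Saad \cite{RS} gave a variational method for the whole trajectory. Optimal schedules for power-law least squares are studied in \cite{BM,Li}, and exponents for decaying schedules in a teacher--student softmax model in \cite{kuhn}. Large and growing steps for logistic regression with a margin are analyzed in \cite{wu,kale}. We know of no earlier lower bound in the extreme phase that covers all schedules, even for a single loss.

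\paragraph{Statistical benchmarks.}
Delaigle and Hall \cite{DH} showed that a divergent $\mu^\top K^{-1}\mu$ permits asymptotically perfect linear classification. When this quantity is finite, early-stopped logistic gradient descent is minimax optimal for rapidly decaying spectra \cite{buna}. Mai and Liao \cite{ML} showed that the square loss is optimal for empirical risk minimization on Gaussian mixtures. Our bounds concern a family of algorithms and are not information-theoretic.

\paragraph{Notation}
We write $z$ for a standard Gaussian and $\Phi$ for its distribution function. Positive constants $c,C$ may change from line to line. Outside Appendix \ref{app:ode} they do not depend on the learning rule, unless we say so. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $cg\le f\le Cg$.

\subsection{Model Set-up}
A sample consists of a label $y\in\{\pm1\}$ and a feature $a\mid y\sim\mathcal N(y\mu,K)$ in $\R^d$. The class proportions are arbitrary, since only $ya\sim\mathcal N(\mu,K)$ will matter. The classifier $\operatorname{sign}\ip{X,a}$ has error
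\[
\Err(X)=\Phi\big(-\ip{\mu,X}/\sqrt{X^\top KX}\big),
\]
which we set to $1/2$ at $X=0$. Let $(\lambda_\rho,u_\rho)_{\rho\le d}$ be the eigenpairs of $K$.

\begin{assumption}[Data]\label{ass:data}
We have $\|K\|_{\rm op}\le1$. The measures $\sum_\rho\ip{\mu,u_\rho}^2\delta_{\lambda_\rho}$ and $\frac1d\sum_\rho\delta_{\lambda_\rho}$ converge weakly to finite measures $\sigma$ and $\nu$ on $[0,1]$, neither of which is concentrated at $0$. We put $s=\sigma([0,1])$ and $k_j=\int\lambda^j\dif\nu$.
\end{assumption}

\begin{definition}[Extreme power-law model \cite{CS}]\label{def:pl}
Here $\lambda_\rho=(\rho/d)^\alpha$ and $\ip{\mu,u_\rho}^2=\frac1d(\rho/d)^\beta$, where $\alpha>0$, $\beta\ge0$ and
\[
\kappa=(\beta+1)/\alpha<1 .
\]
Thus $\dif\sigma=\alpha^{-1}\lambda^{\kappa-1}\dif\lambda$ and $\dif\nu=\alpha^{-1}\lambda^{1/\alpha-1}\dif\lambda$.
\end{definition}

\subsection{Algorithmic set-up}
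Starting from $X_0=0$ and using independent samples, we run
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k+\frac{\gamma_k}{d}\,w_k\big(y_{k+1}\ip{X_k,a_{k+1}}\big)\,y_{k+1}a_{k+1}.
\end{equation}
This is SGD on a loss of the margin whose derivative is $-w_k$. The loss is nonincreasing exactly when $w_k\ge0$.

\begin{assumption}[Learning rule]\label{ass:rule}
The number $\gamma_k\ge0$ and the function $w_k:\R\to[0,\infty)$ may depend on $(\mu,K)$ and on the first $k$ samples. For each $T$, the quantities $\gamma_k$ and $\|w_k\|_{C^3}$, $k\le Td$, are bounded by a deterministic constant independent of $d$.
\end{assumption}
This constant may depend on $T$ in any way. Step sizes that depend smoothly on the margin of the current example are part of $w_k$. Weight decay of order $1/d$ per step is also covered. As in \cite{LA}, dividing $X_k$ by the product of the decay factors restores the form \eqref{eq:sgd} without changing the error.

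\section{Main Result: The optimal error exponent}
\paragraph{Time parametrization}
Time $t$ corresponds to $\lfloor td\rfloor$ samples, and we put $\gamma(t)=\gamma_{\lfloor td\rfloor}$ and $w_t=w_{\lfloor td\rfloor}$. More generally, a \emph{rule} is a measurable family of nonnegative $\gamma(t)$ and $w_t$ with $\gamma(t)+\|w_t\|_{C^3}$ locally bounded.

\paragraph{Differential equations}
In the limit, the iterate behaves like a signal $g(t,K)\mu$ plus noise of covariance $n(t,K)/d$. The functions $g$ and $n$ start from zero and solve
\begin{equation}\label{eq:ode}
\partial_tg=\gamma(W_1-H\lambda g),\qquad
\partial_tn=-2\gamma H\lambda n+\gamma^2W_2\lambda,\qquad \lambda\in[0,1].
\end{equation}
The coefficients are $W_j=\E\,w_t(r)^j$ and $H=-\E\,w_t'(r)$, where $r=m+\sqrt Bz$ and
\[
m=\int g\dif\sigma,\qquad B=\int\lambda g^2\dif\sigma+N,\qquad N=\int\lambda n\dif\nu .
\]
The limiting error is $\cE(t)=\Phi(-m/\sqrt B)$. This is the system of \cite{CS}, with signal and noise written separately. Appendix \ref{app:ode} shows that it is well posed and that it describes \eqref{eq:sgd} for adaptive rules too. Let $\cE_*(T)$ be the infimum of $\cE(T)$ over all rules.

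\begin{theorem}[Optimal learning curve]\label{thm:main}
In the extreme power-law model there are $C$ and $T_0$, depending only on $\alpha$ and $\beta$, such that for $T\ge T_0$,
\[
T^{-1/\kappa^2}(\log T)^{-C}\le\cE_*(T)\le T^{-1/\kappa^2}(\log T)^{C}.
\]
The upper bound is attained by a deterministic rule with $w_t(r)=1/(1+e^{r-c(t)})$, and for this rule $\Err(X_{\lfloor Td\rfloor})\to\cE(T)$ in probability as $d\to\infty$. Conversely, under Assumption \ref{ass:rule}, for every $c>0$,
\[
\Pr\Big(\Err(X_{\lfloor Td\rfloor})<\tfrac12\cE_*(T)\ \text{ and }\ X_{\lfloor Td\rfloor}^\top KX_{\lfloor Td\rfloor}\ge c\Big)\longrightarrow0 .
\]
\end{theorem}
The condition involving $c$ only excludes iterates that vanish in the limit. As in \cite{CS}, we always let $d\to\infty$ before $T\to\infty$.

\begin{remark}[Origin of the exponent]
The ridge discriminant $(K+\e)^{-1}\mu$ has limiting overlap and variance
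\[
m_\e=\int\frac{\dif\sigma}{\lambda+\e},\qquad B_\e=\int\frac{\lambda\dif\sigma}{(\lambda+\e)^2}.
\]
It points to the nearest point to the origin in the ellipsoid $\{\mu+K^{1/2}v:\|v\|^2\le B_\e\}$. Nonnegative weights can move the average example by about $\sqrt{2\log T}$ standard deviations before they rest on too few examples. We show that the best rule performs like the ridge discriminant with $B_\e\approx2\log T$. In the power-law model, integration by parts gives
\begin{equation}\label{eq:ridge}
B_\e=\kappa m_\e-\frac1{\alpha(1+\e)},\qquad\text{and}\qquad m_\e\asymp B_\e\asymp\e^{\kappa-1}\quad(\e\le1).
\end{equation}
The error of that discriminant is therefore about $\exp(-B_\e/2\kappa^2)=T^{-1/\kappa^2}$.
\end{remark}

The proof is in Section \ref{sec:proof}. It has four steps.
\begin{enumerate}
\item We bound the noise that a nonnegative weight creates when it shifts the average example (Lemma \ref{lem:tilt}).
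\item We solve an adjoint equation and prove that its multiplier is nonnegative (Lemma \ref{lem:adjoint}).
\item We pair this solution with an arbitrary trajectory to bound $m/\sqrt B$ (Proposition \ref{prop:lower}).
\item We steer the dynamics to the ridge discriminant with a scheduled margin (Proposition \ref{prop:upper}).
\end{enumerate}

\section{Illustrative example: Binary logistic regression}\label{sec:logistic}
We now fix $w(r)=1/(1+e^r)$ in the extreme power-law model and vary only the learning rate. The risk is $\cL(t)=\E\log(1+e^{-r})$. Define
\[
b=2-2^{1-\kappa}\in(0,1),\qquad h(q)=1-(1-q)_+^2,\qquad
J(q)=2h(q)-h(2q)=\begin{cases}2q^2,&q\le\frac12,\\ 1-2(1-q)_+^2,&q\ge\frac12,\end{cases}
\]
and put $p_*=h(b)/J(b)-1>0$. Since $J(b)\ge b^2>\kappa^2$, the exponents in Table \ref{tab} are strictly increasing.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
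\hline
\textbf{Algorithm}&\textbf{Error exponent}&$\alpha=2,\ \beta=0$\\ \hline
Logistic loss, $\gamma\asymp t^p$ with $p>p_*$&$1$&$1$\\
Logistic loss, small constant $\gamma$&$1/h(b)$&$1.207$\\
Logistic loss, best schedule&$1/J(b)$&$1.522$\\
Best decreasing loss and schedule&$1/\kappa^2$&$4$\\
Square loss&$\infty$&$\infty$\\ \hline
\end{tabular}
\caption{An exponent $e$ means error $t^{-e+o(1)}$. In the first row, the upper bound holds outside a set of times of density zero. In the last column, $p_*\approx0.261$.}\label{tab}
\end{table}

\subsection{Optimal schedules}
\begin{proposition}[Lower bound for all schedules]\label{prop:limit}
For each $\eta>0$ there is $c>0$ such that, for every schedule and every $t\ge0$,
\[
\cE(t)\ge c(1+t)^{-1/J(b)-\eta},\qquad \cL(t)\ge c(1+t)^{-(1+p_*)-\eta}.
\]
\end{proposition}

\begin{proposition}[Growing learning rates]\label{prop:warm}
Let $\gamma(t)=\gamma_0(1+t)^p$ with $0\le p<p_*$. If $\gamma_0>0$ is small enough, depending on $\alpha,\beta,p$, then
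\[
\cE(t)=t^{-(1+p)/h(b)+o(1)},\qquad\cL(t)=t^{-(1+p)+o(1)}.
\]
\end{proposition}
Letting $p\uparrow p_*$ shows that both exponents in Proposition \ref{prop:limit} are sharp.

\begin{remark}
The formula for $J(b)$ changes at $b=1/2$, that is, at $\kappa=\log_2(4/3)$. Along these trajectories $B/m\to b$. For $b<1/2$ the noise $W_2$ comes mostly from correctly classified examples, with margin near $m-2B$. For $b>1/2$ it comes from examples near the decision boundary.
\end{remark}

\subsection{Collapse}
SGD noise increases the variance $B$ of the margin, and a larger $B$ produces more noise. When the learning rate keeps growing, this feedback can become permanent.

\begin{proposition}[Collapse]\label{prop:collapse}
Let $\gamma(t)=\gamma_0(1+t)^p$. Suppose that $p>p_*$ and $\gamma_0>0$ is arbitrary, or that $p>0$ and $\gamma_0$ is large enough. Then there is $C=C(\alpha,\beta,p,\gamma_0)$ such that, for all large $t$,
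\[
\cE(t)\ge\frac{1}{t(\log t)^C},\qquad \cL(t)\ge\frac{t^{p-1}}{(\log t)^C},\qquad
\int_0^t\Big(\cE(u)+\frac{\cL(u)}{(1+u)^p}\Big)\dif u\le(\log t)^C .
\]
\end{proposition}
By Markov's inequality, $\cE=t^{-1+o(1)}$ and $\cL=t^{p-1+o(1)}$ outside a set of times of density zero. If also $p>1$, the risk diverges while the error tends to zero at typical times. For $0<p<p_*$, Propositions \ref{prop:warm} and \ref{prop:collapse} show that the prefactor $\gamma_0$ changes the exponent. We do not treat intermediate $\gamma_0$, or small $\gamma_0$ at $p=p_*$. The three propositions are proved in Appendix \ref{app:logistic}.

\section{Gaussian Mixture with MSE Loss: The role of the sign}
The condition $w\ge0$ in Theorem \ref{thm:main} cannot be dropped. The square loss has $w(r)=1-r$, so $W_1=1-m$, $H=1$ and $W_2=(1-m)^2+B$.

\begin{lemma}[Square loss]
In the extreme power-law model, solve \eqref{eq:ode} with $w(r)=1-r$ and $\gamma=1$. Then $\min_{t\le T}\cE(t)\le\exp(-cT^{1-\kappa})$ for large $T$.
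\end{lemma}
\begin{proof}
The functional $R(g)=(1-\int g\dif\sigma)^2+\int\lambda g^2\dif\sigma$ is convex, and $W_2=R(g)+N$. Let $\e=1/T$, $g_*=1/(m_\e(\lambda+\e))$ and $\Delta=\int(g-g_*)^2\dif\sigma+\int n\dif\nu$. Then $R(g_*)\le1/m_\e$ and $\Delta(0)\le T/m_\e$. Convexity and $k_1=1/(\alpha+1)<1/2$ give
\[
\Delta'\le R(g_*)-R(g)-2N+k_1W_2\le 1/m_\e-W_2/2 .
\]
Hence $W_2\le4/m_\e$ at some time $t\le T$. At that time $m\ge1/2$ and $B\le4/m_\e$, so $\cE\le e^{-m_\e/32}$. Now use \eqref{eq:ridge}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Until Section \ref{sec:finish}, the data need only satisfy Assumption \ref{ass:data}. Define the clock $\tau(t)=\int_0^t\gamma H$, which need not be monotone when the loss is nonconvex. Define also
\[
F(u)=\int e^{-\lambda u}\dif\sigma,\qquad f(u)=\int_0^uF,\qquad G(u)=\int\lambda^2e^{-2\lambda u}\dif\nu .
\]
Given a final time $t_1$, let $\ell(t)=\tau(t_1)-\tau(t)$. Solving \eqref{eq:ode} gives
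\begin{equation}\label{eq:duhamel}
g(t_1,\lambda)=\int_0^{t_1}\gamma W_1e^{-\lambda\ell}\dif t,\qquad
m(t_1)=\int_0^{t_1}\gamma W_1F(\ell)\dif t,\qquad
N(t_1)=\int_0^{t_1}\gamma^2W_2G(\ell)\dif t .
\end{equation}
In particular $g\ge0$. In the power-law model, as $u\to\infty$,
\begin{equation}\label{eq:kernels}
F(u)\sim cu^{-\kappa},\qquad f(u)\sim\frac{c\,u^{1-\kappa}}{1-\kappa},\qquad G(u)\asymp u^{-2-1/\alpha}.
\end{equation}

\subsection{The cost of shifting the average example}
\begin{lemma}\label{lem:tilt}
If $w\ge0$, then $|H|\sqrt B\le\delta W_1+e^{-\delta^2/4}\sqrt{W_2}$ for every $\delta\ge0$.
\end{lemma}
\begin{proof}
By Stein's lemma, $|H|\sqrt B=|\E\,zw(r)|\le\delta W_1+\E[(|z|-\delta)_+w(r)]$. Apply Cauchy--Schwarz, noting that
\[
\E(|z|-\delta)_+^2=\frac2{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+\delta)^2/2}\dif x\le e^{-\delta^2/2}.\qedhere
\]
\end{proof}

\subsection{The adjoint equation}
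Fix $\e>0$ and put
\[
\delta=\sqrt{B_\e},\qquad\kappa_\e=B_\e/m_\e\in(0,1),\qquad v(\lambda)=\lambda/(\lambda+\e).
\]
For $\ell\in\R$, define $\psi_\ell\in C[0,1]$ by the linear equation
\begin{equation}\label{eq:adjoint}
\partial_\ell\psi_\ell=-\lambda\psi_\ell+\mathbf 1_{\ell>0}\,D(\ell)\,v/\delta^2,\qquad D(\ell)=\int\psi_\ell\dif\sigma,\qquad\psi_0=v-\kappa_\e .
\end{equation}

\begin{lemma}[Positivity of the multiplier]\label{lem:adjoint}
We have $D\ge0$ on $\R$ and $D\le s$ on $[0,\infty)$. For $\ell\ge0$ we have $\psi_\ell\ge-\kappa_\e e^{-\lambda\ell}$.
\end{lemma}
\begin{proof}
The function $\psi_0/(\lambda+\e)$ has $\sigma$-integral $B_\e-\kappa_\e m_\e=0$. It changes sign once, from negative to positive. For $\ell\le0$, $D(\ell)$ is its integral against the increasing function $(\lambda+\e)e^{\lambda|\ell|}$, so $D(\ell)\ge0$. Also $D(0)\le s$.

Next we show that $D$ is nonincreasing on $[0,\infty)$. This step is a relative of the concavity of renewal functions with decreasing failure rate \cite{brown}. Let $\dif\pi=v\dif\sigma/\delta^2$, and consider the bounded self-adjoint operator
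\[
\cA\phi=-\lambda\phi+\int\phi\dif\pi\qquad\text{on }L^2(\pi).
\]
Since $\int\dif\pi/(\lambda+\e)=1$, Cauchy--Schwarz gives $(\int\phi\dif\pi)^2\le\int(\lambda+\e)\phi^2\dif\pi$. Thus $\cA\le\e$. From $\int v\dif\sigma=s-\e m_\e$ and $\kappa_\e m_\e=\delta^2$ we get
\[
\partial_\ell\psi_\ell\big|_{\ell=0+}=v\big(-\lambda+\kappa_\e(\lambda+\e)+D(0)/\delta^2\big)=(1-\kappa_\e)\,v\,(\cA-\e)1 .
\]
For $\ell>0$, the derivative $\partial_\ell\psi_\ell$ solves the same linear equation as $\psi_\ell$. A function $v\phi_\ell$ solves that equation whenever $\partial_\ell\phi_\ell=\cA\phi_\ell$. Therefore
\[
D'(\ell)=(1-\kappa_\e)\,\delta^2\,\ip{1,(\cA-\e)e^{\ell\cA}1}_\pi\le0 .
\]

Now let $Y(\ell)=\int\psi_\ell\dif\sigma/(\lambda+\e)$. For $\ell>0$ we have $Y'=\int(1-v)\psi_\ell\dif\sigma=\e Y$. Since $Y(0)=0$, it follows that $Y\equiv0$ there. For $\ell\ge0$ we also have
\begin{equation}\label{eq:psi}
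\psi_\ell=e^{-\lambda\ell}\psi_0+\frac v{\delta^2}\int_0^\ell e^{-\lambda(\ell-u)}D(u)\dif u\le1+\frac{s}{\e\delta^2}.
\end{equation}
If $D$ were negative somewhere, it would stay below a negative constant from then on. By \eqref{eq:psi}, $\limsup_{\ell\to\infty}\psi_\ell(\lambda)<0$ would hold for every $\lambda>0$, while $\psi_\ell(0)=-\kappa_\e$. Fatou's lemma would then give $\limsup Y<0$, a contradiction. So $D\ge0$, and the last claim follows from \eqref{eq:psi}.
\end{proof}

\subsection{A lower bound for every rule}
\begin{proposition}\label{prop:lower}
Let $\eta\in(0,1)$ and $Z=(\delta+3\eta)/(\kappa_\e(1-\eta))$. Suppose that $L>0$ and $T$ satisfy
\[
f(L)\ge\delta Z/\eta,\qquad T\le(\eta\delta/s)^2\,G(L)\,e^{\delta^2/2}.
\]
Then $m\le Z\sqrt B$ on $[0,T]$ for every rule.
\end{proposition}
\begin{proof}
Replacing $w_t$ by $\gamma(t)w_t$, we may take $\gamma=1$. Suppose that the claim fails, and let $t_1=\inf\{t:m>Z\sqrt B\}$. Then $t_1\le T$, and $m\le Z\sqrt B$ on $[0,t_1]$, with equality at $t_1$.

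We first check that $B(t_1)>0$. Otherwise $W_1=0$ almost everywhere before $t_1$, by \eqref{eq:duhamel}. As $t\downarrow t_1$ we then have $g(t,\lambda)=(1+o(1))\int_{t_1}^tW_1$, uniformly in $\lambda$. Hence $m\le(Z_0+o(1))\sqrt B$, where $Z_0=s(\int\lambda\dif\sigma)^{-1/2}$. Chebyshev's inequality for oppositely ordered functions, used twice, gives $B_\e\le s^{-1}m_\e\int v\dif\sigma\le s^{-2}m_\e^2\int\lambda\dif\sigma$. So $Z_0\le\delta/\kappa_\e<Z$, which contradicts the definition of $t_1$.

Let $\ell(t)=\tau(t_1)-\tau(t)$. Let $t_0$ be the last time in $[0,t_1]$ with $\ell(t_0)=L$, or $t_0=0$ if there is none. Then $\ell\le L$ on $[t_0,t_1]$. Put
\[
m_{\rm old}=\int e^{-\lambda L}g(t_0,\lambda)\dif\sigma,\qquad
E=\frac s\delta\,e^{-\delta^2/4}\int_{t_0}^{t_1}\sqrt{W_2}\dif t .
\]
If $t_0=0$, then $g(t_0,\cdot)=0$ and $m_{\rm old}=0$.

\emph{Step 1: the noise.} Since $G$ is decreasing, \eqref{eq:duhamel} gives $B(t_1)\ge G(L)\int_{t_0}^{t_1}W_2$. By Cauchy--Schwarz and the bound on $T$,
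\begin{equation}\label{eq:one}
E\le\eta\sqrt{B(t_1)} .
\end{equation}

\emph{Step 2: the pairing.} Let $Q=\int vg\dif\sigma$. By Cauchy--Schwarz, $0\le Q\le\delta\sqrt B$. Equations \eqref{eq:ode} and \eqref{eq:adjoint} give, for almost every $t$,
\[
\frac{\dif}{\dif t}\int\psi_{\ell(t)}\,g(t,\cdot)\dif\sigma=D(\ell)\Big(W_1-\mathbf 1_{\ell>0}\frac{HQ}{\delta^2}\Big)\ge-\frac s\delta\,e^{-\delta^2/4}\sqrt{W_2}.
\]
The equality uses that $H=0$ almost everywhere on $\{\ell=0\}$. The inequality follows from Lemmas \ref{lem:tilt} and \ref{lem:adjoint}. The integral being differentiated equals $Q-\kappa_\e m$ at $t_1$, and it is at least $-\kappa_\e m_{\rm old}$ at $t_0$. Hence
\begin{equation}\label{eq:two}
\kappa_\e m(t_1)\le\delta\sqrt{B(t_1)}+\kappa_\e m_{\rm old}+E .
\end{equation}

\emph{Step 3: the remote past.} Suppose that $t_0>0$. At times $t\in[t_0,t_1]$ with $\ell(t)>0$ we have $g(t,\lambda)\ge e^{-\lambda L}g(t_0,\lambda)$, so $\sqrt B\ge m/Z\ge m_{\rm old}/Z$. Moreover $\int_{t_0}^{t_1}\mathbf 1_{\ell>0}F(\ell)|H|\dif t\ge f(L)$, because $\ell$ travels from $L$ to $0$. Lemma \ref{lem:tilt} and \eqref{eq:duhamel} now give
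\begin{equation}\label{eq:three}
m(t_1)\ge\int_{t_0}^{t_1}\mathbf 1_{\ell>0}F(\ell)W_1\dif t\ge\frac{f(L)}{\delta Z}m_{\rm old}-E\ge\frac{m_{\rm old}}\eta-E .
\end{equation}
The resulting inequality is trivial if $t_0=0$.

Combining \eqref{eq:one}--\eqref{eq:three} yields $\kappa_\e(1-\eta)m(t_1)\le(\delta+2\eta)\sqrt{B(t_1)}$. This contradicts $m(t_1)=Z\sqrt{B(t_1)}>0$.
\end{proof}

\subsection{A matching rule}
\begin{lemma}[Logistic ratio]\label{lem:ratio}
For $w(r)=1/(1+e^r)$ we have $H=W_1-W_2>0$. The continuous function $A(m,B)=W_1/H$ has the following properties.
\begin{enumerate}
\item For fixed $B\ge0$, it decreases strictly from $\infty$ to $1$ as $m$ runs over $\R$, and $A(B/2,B)=2$.
\item If $A\ge2$, then $Am\le B$.
\item For $\theta\in(0,1)$, $A(\theta B,B)\to1/\theta$ as $B\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $-w'=w(1-w)$. For $B=0$, $A=1+e^{-m}$ and the claims are clear. For $B>0$, put $\theta=m/B$ and consider the probability density proportional to $w(r)e^{\theta r-r^2/2B}$. Under it, $1/A$ is the mean of $1-w$. The means of $1-w$ and of $r$ increase strictly with $\theta$, since their derivatives are covariances of increasing functions. The mass escapes to $\pm\infty$ as $\theta\to\pm\infty$. At $\theta=1/2$ the density is even, so $A=2$ and the mean of $r$ is zero. This proves the first claim.

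If $A\ge2$, then $\theta\le1/2$, and so $0\ge\E[rw(r)]=mW_1-BH$. This is the second claim. The third follows from dominated convergence and $\int(-w')e^{\theta r}\dif r=\theta\int we^{\theta r}\dif r$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\e>0$, $\eta\in(0,1)$ and $\delta_+=(B_\e+\frac12)^{1/2}$. If $T\ge2\log(1/\eta)/(\e\,\Phi(-\delta_+))$, then some piecewise continuous rule with $w_t(r)=1/(1+e^{r-c(t)})$ has $B(T)>0$ and
\[
m(T)/\sqrt{B(T)}\ge(1-\eta)m_\e/\delta_+ .
\]
\end{proposition}
\begin{proof}
We prescribe the trajectory as a function of the clock $\tau$ and then recover the rule. Let $A_\tau=2e^{\e\tau}$. Solve $\partial_\tau g=A_\tau-\lambda g$ and $\partial_\tau n=-2\lambda n+A_\tau^2\lambda$, starting from zero. Then
\[
g=A_\tau\frac{1-e^{-(\lambda+\e)\tau}}{\lambda+\e},\qquad n\le\frac{A_\tau^2}2,\qquad B\le A_\tau^2\delta_+^2 .
\]
By Lemma \ref{lem:ratio}, there is a unique $c$ with $A(m-c,B)=A_\tau$, and it is continuous in $\tau$. Use this offset, and set $\gamma=A_\tau^2H/W_2$. Define time by
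\[
\dif t=\frac{\dif\tau}{\gamma H}=\frac{W_2}{W_1^2}\dif\tau\le\frac{\dif\tau}{W_1}.
\]
With these choices $(g,n)$ solves \eqref{eq:ode}.

Since $A_\tau\ge2$, Lemma \ref{lem:ratio} gives $m-c\le B/A_\tau\le\delta_+\sqrt B$. Hence $W_1\ge\frac12\Pr(r\le c)\ge\frac12\Phi(-\delta_+)$. The clock therefore reaches $\e^{-1}\log(1/\eta)$ by time $T$. At that point $m\ge(1-\eta)A_\tau m_\e$, and we set $\gamma=0$ from then on.
\end{proof}

\begin{remark}[Zero eigenvalues]
Suppose that $\sigma(\{0\})>0$ and $\int_{\lambda>0}\dif\sigma/\lambda<\infty$, as in the zero-one model of \cite{CS} with a shared covariance. Then $B_\e$ is bounded and $m_\e\ge c/\e$. Taking $\eta=1/2$ and $\e=C/T$ gives $\cE(T)\le e^{-cT^2}$. So the zero-one and extreme power-law models behave very differently once the rule is optimized.
\end{remark}

\subsection{Conclusion of the proof}\label{sec:finish}
In the power-law model, $\delta=\sqrt{B_\e}$ takes every positive value. Let $\delta$ be large and put $\eta=\delta^{-2}$. By \eqref{eq:ridge}, the bounds on $m/\sqrt B$ in Propositions \ref{prop:lower} and \ref{prop:upper} both equal $\delta/\kappa+O(1/\delta)$. The corresponding errors are $\asymp\delta^{-1}e^{-\delta^2/2\kappa^2}$.

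Choose $L$ with $f(L)=\delta Z/\eta$. By \eqref{eq:ridge} and \eqref{eq:kernels}, each of $1/\e$, $L$ and $1/G(L)$ is at most a fixed power of $\delta$. So, for a large constant $C$, Proposition \ref{prop:lower} applies with $\delta^2=2\log T+C\log\log T$. Proposition \ref{prop:upper} applies with $\delta^2=2\log T-C\log\log T$. This proves the bounds on $\cE_*(T)$.

The statements about \eqref{eq:sgd} follow from Proposition \ref{prop:ode} below. For an adaptive rule we use that $\cE(T)\ge\cE_*(T)$ holds for every realization. \qed

\begin{thebibliography}{99}
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. \emph{NeurIPS}, 2022.
\bibitem{BM} B. Bordelon and F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
\bibitem{brown} M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. \emph{Ann. Probab.} 8, 1980.
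\bibitem{buna} A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
\bibitem{hitting} E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. \emph{Inf. Inference} 13, 2024.
\bibitem{CS} E. Collins-Woodfin and I. Seroussi. Exact dynamics of multi-class stochastic gradient descent. arXiv:2510.14074, 2025.
\bibitem{DH} A. Delaigle and P. Hall. Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 2012.
\bibitem{kale} S. Kale, P. Manupriya, P. Marion, F. Bach and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
\bibitem{KC} O. Kinouchi and N. Caticha. Optimal generalization in perceptrons. \emph{J. Phys. A} 25, 1992.
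\bibitem{kuhn} M. K\"uhn, Y. Thelge and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
\bibitem{Li} B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797, 2026.
\bibitem{LA} Z. Li and S. Arora. An exponential learning rate schedule for deep learning. \emph{ICLR}, 2020.
\bibitem{ML} X. Mai and Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: Precise error and optimal loss. Preprint, 2020.
\bibitem{RS} M. Rattray and D. Saad. Globally optimal on-line learning rules. \emph{NIPS}, 1997.
\bibitem{tsiolis} K. C. Tsiolis, D. Wu, C. Thrampoulidis and M. A. Erdogdu. SGD in multiclass logistic regression: Sequential learning and scaling laws. arXiv:2609.07868, 2026.
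\bibitem{wu} J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
\section{Details of main theorem proof: SGD follows the equations}\label{app:ode}
For a fixed loss and a deterministic schedule, the next result is a case of \cite[Theorem 1]{CS}. We give a direct proof that covers adaptive rules.

\begin{proposition}\label{prop:ode}
For every rule, \eqref{eq:ode} has a unique global solution. Under Assumptions \ref{ass:data} and \ref{ass:rule}, let $(m,B)$ be the solution driven by the realized rule. Then, in probability as $d\to\infty$,
\[
\sup_{t\le T}\big(|\ip{\mu,X_{\lfloor td\rfloor}}-m(t)|+|X_{\lfloor td\rfloor}^\top KX_{\lfloor td\rfloor}-B(t)|\big)\to0 .
\]
If $(\gamma_k,w_k)$ is a fixed rule sampled at times $k/d$, and this rule is piecewise continuous in $\R\times C^3$, then it may be used in place of the realized rule.
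\end{proposition}
\begin{proof}
Absorb $\gamma$ into $w$. Constants here may depend on $T$ and on the bound for the rule. We have $\partial_B\E\phi(m+\sqrt Bz)=\frac12\E\phi''(m+\sqrt Bz)$, so $W_1,W_2,H$ are bounded and Lipschitz in $(m,B)$. Picard iteration in $C[0,1]^2$, with $B_+$ in place of $B$, gives a unique local solution. By \eqref{eq:ode}, it is nonnegative and bounded on bounded intervals, hence global.

For $j\ge0$, put $s_j=\int\lambda^j\dif\sigma$, $M_j=\int\lambda^jg\dif\sigma$ and $V_j=\int\lambda^jg^2\dif\sigma+\int\lambda^jn\dif\nu$. These are bounded uniformly in $j$, and $(m,B)=(M_0,V_1)$. They satisfy
\begin{equation}\label{eq:hier}
M_j'=W_1s_j-HM_{j+1},\qquad V_j'=2W_1M_j-2HV_{j+1}+W_2k_{j+1}.
\end{equation}
Their counterparts for SGD are $\hat M_j=\mu^\top K^jX$ and $\hat V_j=X^\top K^jX$.

Write $x=ya$. Stein's lemma gives $\E[w(\ip{X,x})x]=W_1\mu-HKX$, with the coefficients evaluated at $(\hat M_0,\hat V_1)$. Also $\|x^\top K^jx-\operatorname{Tr}K^{j+1}\|_{L^2}\le C\sqrt d$ for all $j$. So the conditional mean of one increment of $(\hat M_j,\hat V_j)$ is $1/d$ times the right side of \eqref{eq:hier}, up to $O(d^{-3/2})$, with $s_j$ and $k_{j+1}$ replaced by their values in dimension $d$. The conditional second moment of the increment is at most $C(1+\|X\|^2)/d^2$.

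Taking $j=0$ gives $\E\|X_k\|^2\le C$ for $k\le Td$. By Doob's inequality, the suprema of the martingale parts are then $O(d^{-1/2})$ in $L^2$, uniformly in $j$. Therefore $\Delta=\sum_j2^{-j}(|\hat M_j-M_j|+|\hat V_j-V_j|)$ satisfies
\[
\Delta(t)\le C\int_0^t\Delta+R_d\qquad(t\le T),
\]
where $R_d\to0$ in probability. Gronwall's inequality finishes the proof. Sampling a piecewise continuous rule adds only $o(1)$ to $R_d$.
\end{proof}

\section{Proof of example: Binary logistic regression}\label{app:logistic}
Here $H>0$, so $\tau$ is nondecreasing, and $m,B>0$ once $\tau>0$. Put $q=B/m$ and
\[
\Gamma=\int_0^t\gamma,\qquad\Omega=\int_0^t\gamma W_1,\qquad U=\int_0^t\gamma^2W_2,\qquad
I_j=\max_{0\le\theta\le j}\big(\theta m-\tfrac12\theta^2B\big)\quad(j=1,2,\infty).
\]
Direct computation gives $I_\infty=m^2/2B$, $I_1=h(q)I_\infty$ and $I_2=h(2q)I_\infty$. Hence
\begin{equation}\label{eq:J}
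2I_1-I_2=J(q)I_\infty=(J/h)(q)\,I_1\ge0 .
\end{equation}
Both $J$ and $J/h$ are continuous and nondecreasing. Indeed, $J/h$ equals $2q/(2-q)$ for $q\le\frac12$ and $2-1/h(q)$ for $q\ge\frac12$.

\subsection{Technical deterministic lemmas}
\begin{lemma}[Gaussian estimates]\label{lem:gauss}
For $j=1,2$ we have $c(1+I_j)^{-1/2}e^{-I_j}\le W_j\le e^{-I_j}$. The same bounds hold for $\cE$ with $I_\infty$. Moreover,
\[
W_1\le\cL\le e^{-m+B/2},\qquad H\sqrt B\le C(1+I_1)^{1/2}W_1 .
\]
\end{lemma}
\begin{proof}
The bounds on $\cE$ are the standard Gaussian tail bounds. For $\theta\in[0,j]$ we have $w(r)^j\le e^{-\theta r}$, which gives the upper bound on $W_j$. If $m\ge jB$, then $W_j\ge2^{-j}\E[e^{-jr};r\ge0]\ge2^{-j-1}e^{-I_j}$. If $m<jB$, then $I_j=I_\infty$ and $W_j\ge2^{-j}\cE$. The bounds on $\cL$ follow from $w(r)\le\log(1+e^{-r})\le e^{-r}$. For the last bound, take $\delta^2=4\log(1/W_1)$ in Lemma \ref{lem:tilt}.
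\end{proof}

The next lemma maximizes the instantaneous gain over $\gamma$, in the spirit of \cite{KC}.
\begin{lemma}[Instantaneous gain]\label{lem:gain}
Let $j\in\{1,\infty\}$ and $\theta=\min(j,m/B)$. For almost every $t$ with $\tau>0$,
\[
I_j'\le C\gamma\theta(1+I_j)W_1-\tfrac12k_2\gamma^2\theta^2W_2\le C(1+I_j)^{5/2}e^{-(2I_1-I_2)}.
\]
\end{lemma}
\begin{proof}
From \eqref{eq:ode}, $g\ge0$ and $\lambda\le1$, we obtain
\begin{equation}\label{eq:mB}
m'\le\gamma sW_1,\qquad B'\ge-2\gamma HB+\gamma^2k_2W_2 .
\end{equation}
We have $I_j'=\theta m'-\frac12\theta^2B'$ and $\theta^2B\le2I_j$. Lemma \ref{lem:gauss} then gives $\theta BH\le C(1+I_j)W_1$, which proves the first inequality. The maximum of the middle expression over $\gamma$ is $C(1+I_j)^2W_1^2/W_2$. Apply Lemma \ref{lem:gauss} again, using $I_2\le2I_1\le2I_j$.
\end{proof}

Let $g_0=(1-e^{-\lambda\tau})/\lambda$. Then
\begin{equation}\label{eq:g0}
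\int g_0\dif\sigma=f(\tau),\qquad\int\lambda g_0^2\dif\sigma=2f(\tau)-f(2\tau)\sim bf(\tau)\quad(\tau\to\infty).
\end{equation}

\begin{lemma}[Reachable states]\label{lem:cone}
For every schedule, $g\ge g_0$ and $I_\infty\le Ce^{2\tau}$. For each $\eta>0$ there is $C_\eta$, independent of the schedule, such that $q\ge b-\eta$ whenever $I_\infty\ge C_\eta$.
\end{lemma}
\begin{proof}
By \eqref{eq:duhamel}, $e^{-\tau}\Omega\le g\le\Omega$, so $I_\infty\le Ce^{2\tau}$. Since $W_1=H+W_2$, we have $g-g_0=\int\gamma W_2e^{-\lambda\ell}\dif t\ge0$, where $\ell\in[0,\tau]$. The function $F$ is log-convex, so $F(\ell+\tau)/F(\ell)\le F(2\tau)/F(\tau)$. Therefore
\[
B-\int\lambda g_0^2\dif\sigma\ge2\int\lambda g_0(g-g_0)\dif\sigma
=2\int\gamma W_2\big(F(\ell)-F(\ell+\tau)\big)\dif t
\ge2\Big(1-\frac{F(2\tau)}{F(\tau)}\Big)\big(m-f(\tau)\big).
\]
The coefficient of $m-f(\tau)\ge0$ tends to $b$. With \eqref{eq:g0}, this gives $q\ge b-o(1)$ as $\tau\to\infty$, uniformly in the schedule. Finally, a large $I_\infty$ forces a large $\tau$.
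\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}
Let $\zeta_\infty=J(b)$ and $\zeta_1=(J/h)(b)=1/(1+p_*)$. Fix $j\in\{1,\infty\}$ and a small $\eta>0$. By \eqref{eq:J} and Lemmas \ref{lem:gain} and \ref{lem:cone}, we have $I_j'\le e^{-(\zeta_j-\eta)I_j}$ whenever $I_j$ exceeds a constant $C_\eta$. After enlarging $C_\eta$, Lemma \ref{lem:cone} shows that $I_j<C_\eta$ while $\tau\le1$. Integrating from the last time at which $I_j=C_\eta$ gives
\[
I_j(t)\le\frac{\log(1+t)}{\zeta_j-\eta}+C_\eta' .
\]
The proposition now follows from Lemma \ref{lem:gauss}. \qed

\subsection{Proof of Proposition \ref{prop:warm}}
For a positive continuous schedule, we can use $\tau$ as the time variable. With $A=W_1/H$ and $u=\gamma W_2/H$,
\[
\partial_\tau g=A-\lambda g,\qquad N(\tau)=\int_0^\tau G(\tau-\tau')u(\tau')\dif\tau' .
\]
Put $\bar f(\tau)=f(2\tau)-f(\tau)=\int g_0e^{-\lambda\tau}\dif\sigma$. Then $\bar f\sim(1-b)f$. Since $\bar f(\tau)\ge\tau F(2\tau)$, there is $u_0>0$ with $\bar f(\tau)\ge u_0\min(\tau,1)$. Call a trajectory \emph{quiet} up to $\tau$ if $u\le u_0$ on $[0,\tau]$. Since $G\le1$ and $\int_0^\infty G\le1$, a quiet trajectory has $N\le u_0\min(\tau,1)\le\bar f$.

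\begin{lemma}\label{lem:quiet}
Quiet trajectories satisfy $A\le2$. Uniformly over them, $m\sim f(\tau)$ and $B\sim bf(\tau)$ as $\tau\to\infty$.
\end{lemma}
\begin{proof}
Initially $A=2$. Suppose that the maximum of $A$ over $[0,\tau]$ is attained at $\tau$ and exceeds $2$. At that time $\lambda g\le A(1-e^{-\lambda\tau})$. Using $g\ge g_0$, we get
\[
B\le A\int g(1-e^{-\lambda\tau})\dif\sigma+N\le A(m-\bar f)+\bar f<Am .
\]
This contradicts Lemma \ref{lem:ratio}. So $A\le2$, and hence $f\le m\le2f$.

Let $A_*\in[1,2]$ be the upper limit, as $\tau\to\infty$, of the supremum of $A(\tau)$ over trajectories that are quiet up to $\tau$. Given $A_1>A_*$, choose $\tau_1$ beyond which this supremum is at most $A_1$. Then
\begin{equation}\label{eq:gupper}
g\le A_1g_0+2\tau_1e^{-\lambda(\tau-\tau_1)}\qquad(\tau>\tau_1).
\end{equation}
Thus $\lambda g\le A_1(1-e^{-\lambda\tau})+o(1)$, uniformly in $\lambda$. As above, this gives
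\[
q\le A_1(1-\bar f/m)+o(1)\le A_1(1+b)/2+o(1).
\]
Also $B\to\infty$, by \eqref{eq:g0}. Parts 1 and 3 of Lemma \ref{lem:ratio} then give $A_*\le\max\{1,A_1(1+b)/2\}$. Letting $A_1\downarrow A_*$ and using $b<1$, we find $A_*=1$. The asymptotics follow from $g\ge g_0$, \eqref{eq:g0}, $N\le u_0$, and \eqref{eq:gupper} with $A_1$ close to $1$.
\end{proof}

Put $S(\tau)=f(\tau)/2b$. By Lemmas \ref{lem:gauss} and \ref{lem:quiet}, quiet trajectories satisfy, uniformly,
\[
I_\infty\sim S,\qquad W_j=e^{-(h(jb)+o(1))S}\quad(j=1,2),\qquad W_1/2\le H\le W_1 .
\]
On bounded $\tau$-intervals, $W_1$ and $W_2$ are bounded below. So for each $\eta>0$,
\[
\Gamma=\int_0^\tau\frac{\dif\tau'}H\le C_\eta e^{(h(b)+\eta)S},\qquad\frac{W_2}H\le C_\eta e^{(h(b)-h(2b)+\eta)S}.
\]
The schedule in the proposition satisfies $\gamma=\gamma_0^{1/(1+p)}(\gamma_0+(1+p)\Gamma)^{p/(1+p)}$. For $\gamma_0\le1$, as long as the trajectory is quiet, we therefore have
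\[
u\le C_{\eta,p}\,\gamma_0^{1/(1+p)}\exp\Big(\Big[J(b)-\frac{h(b)}{1+p}+2\eta\Big]S\Big).
\]
Since $p<p_*$, the bracket is negative for small $\eta$. For small $\gamma_0$, the right side and $u(0)=\gamma_0$ are both at most $u_0/2$. By continuity, the trajectory stays quiet forever.

Now $\Gamma\to\infty$ forces $\tau\to\infty$, and the integral for $\Gamma$ gives $\log\Gamma\sim h(b)S$. Hence $I_1\sim(1+p)\log t$ and $I_\infty\sim I_1/h(b)$. Eventually $q<1$, so $I_1=m-B/2$. Lemma \ref{lem:gauss} gives both rates. \qed

\subsection{Proof of Proposition \ref{prop:collapse}}
Let $\Lambda=\log((e+\gamma_0)(1+t))$. We write $x\lesssim x'$ for $x\le C\Lambda^Cx'$, where $C$ depends only on $\alpha,\beta,p$ and a positive lower bound for $\gamma_0$. Fix $t$ and put $M=(1+p)\Lambda$, so that $\Gamma e^{-M}\le1$.

\emph{Step 1: a lower bound on $W_1$.} Lemma \ref{lem:gain} gives $I_1'\le C\gamma(1+I_1)e^{-I_1}$. Integrating, $e^{I_1}\le1+C\Gamma(1+I_1)$. Thus
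\begin{equation}\label{eq:W1}
I_1\lesssim1,\qquad e^{I_1}\lesssim1+\Gamma,\qquad W_1\gtrsim1/(1+\Gamma).
\end{equation}

\emph{Step 2: a mistake bound.} We adapt the classical perceptron argument; see \cite{wu} for large-step logistic bounds of this type under a margin. Let $V=\int g^2\dif\sigma+\int n\dif\nu$, so that $V\ge B$. Then $V'=2\gamma\E[rw(r)]+\gamma^2k_1W_2$. Since $rw(r)\le Mw(r)+e^{-M}$, we get $V\le(2M+\gamma)\Omega+2$.

Choose $\e$ with $B_\e=16M$. Then $m_\e\ge16M$ and $1/\e\lesssim1$. Let $P=\int g\dif\sigma/(\lambda+\e)$. Cauchy--Schwarz and Lemma \ref{lem:tilt} with $\delta=2\sqrt M$ give
\[
P'\ge\gamma\big(m_\e W_1-\sqrt{B_\e}\,H\sqrt B\big)\ge\gamma\big(8MW_1-4\sqrt Me^{-M}\big).
\]
So $8M\Omega-4\sqrt M\le P\le\sqrt{sV}/\e$, and hence $\Omega\lesssim1+\sqrt{\gamma\Omega}$. We conclude that
\begin{equation}\label{eq:mistake}
\Omega\lesssim\gamma,\qquad B\lesssim\gamma^2,\qquad\int_0^tW_1\lesssim1 .
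\end{equation}
The last bound follows by applying the first on each interval over which $1+t$ doubles.

\emph{Step 3: the clock is slow.} At times with $q\le2$ we have $I_1\ge m/4\ge f(\tau)/4$, so $H\le e^{-f(\tau)/4}$. These times contribute at most $f^{-1}(4M)+\Gamma e^{-M}\lesssim1$ to $\tau$.

At times with $q>2$, Lemma \ref{lem:ratio} gives $W_2\ge W_1/2$. By Lemma \ref{lem:gauss},
\[
\gamma H\le\frac{k_2\gamma^2W_2}{4(1+B)}+\frac{H^2(1+B)}{k_2W_2}\le\frac{k_2\gamma^2W_2}{4(1+B)}+C(1+I_1)W_1 .
\]
By \eqref{eq:mB}, the integral of the first term is at most $\frac14\log(1+B)+\frac12\tau$. With \eqref{eq:W1} and \eqref{eq:mistake}, this shows that $\tau\lesssim1$. Equation \eqref{eq:duhamel} now gives $m\le s\Omega$ and
\begin{equation}\label{eq:q}
B\ge\Omega^2\int\lambda e^{-2\lambda\tau}\dif\sigma+G(\tau)U\gtrsim\Omega^2+U,\qquad\text{so}\qquad q\gtrsim\sqrt U .
\end{equation}

\emph{Step 4: large noise sustains itself.} Fix $\eta\in(0,\frac12]$. Suppose that $U(t_0)\ge\gamma(t_0)^\eta$, where $\gamma(t_0)$ exceeds a large constant depending on $\eta$. Let $t_1=2t_0+1$. On $[t_0,t_1]$ we have $\Lambda\le C\log\gamma(t_0)$, because $p>0$. So \eqref{eq:q} gives $q>2$ on this interval. By \eqref{eq:W1},
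\[
U(t_1)\ge\frac12\int_{t_0}^{t_1}\gamma^2W_1\gtrsim\gamma(t_1),
\]
and hence $U(t_1)\ge\gamma(t_1)^\eta$. By induction, $q>2$ for all $t\ge t_0$.

\emph{Step 5: the noise becomes large.} By Proposition \ref{prop:limit}, $W_2\ge\cE/4\ge c$ on $[0,1]$ for every schedule. So $U(1)\ge c\gamma_0^2$, and for large $\gamma_0$ Step 4 applies with $t_0=1$.

Suppose instead that $p>p_*$. By \eqref{eq:J} and Lemma \ref{lem:cone}, for each $\eta>0$,
\[
I_2\le\Big(2-\frac1{1+p_*}+\eta\Big)I_1+C_\eta .
\]
By \eqref{eq:W1}, $I_1\le(1+p+o(1))\log t$. Lemma \ref{lem:gauss} then gives $U'\ge t^{-2+(1+p)/(1+p_*)-o(1)}$. Thus $U\ge t^{(p-p_*)/(1+p_*)-o(1)}$, and Step 4 applies with a small $\eta$ and a large $t_0$.

\emph{Step 6: the rates.} Constants may now depend on $\gamma_0$. For $t\ge t_0$ we have $q>2$, so $I_1=I_2=I_\infty$. Call this common value $I$. Lemma \ref{lem:gain} gives $I'\le C(1+I)^{5/2}e^{-I}$, so $e^I\lesssim t$. Hence $\cE\gtrsim1/t$ and $W_1\gtrsim1/t$. For large $t$ it follows that $\Omega\gtrsim\gamma$, and then $\sqrt B\gtrsim\gamma$ by \eqref{eq:q}. Therefore
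\[
\cL\ge\E(-r)_+=\sqrt B\,\E(z-\sqrt{2I})_+\ge\frac{c\sqrt B\,e^{-I}}{1+I}\gtrsim\frac\gamma t .
\]
In the other direction, $\cE\le2W_1$. Also $\log(1+e^{-r})\le(-r)_++2w(r)$ and $\E(-r)_+\le\sqrt B\,\cE$. By \eqref{eq:mistake}, these give $\cL\lesssim\gamma W_1$. The integral bound now follows from $\int_0^tW_1\lesssim1$. \qed

\end{document}
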